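# Alternating linearization without a descent test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating linearization method minimizes the sum of two convex functions and uses a descent test to decide when its prox center moves. We ask whether the stepsizes can be chosen so that these decisions do not affect convergence. Among rules that depend only on the number of iterations since the last move, exactly one achieves this, up to scale. Its stepsizes are $\tau\gamma_j$, where $\gamma_0=0$ and $\gamma_j(\gamma_j-\gamma_{j-1})=1$. If the subproblems are solved exactly and a primal-dual solution exists, the trial points converge to a minimizer for every pattern of moves. If one function is also Lipschitz, their mean objective error is $O(k^{-1/2})$ uniformly over patterns. Every other rule of this type diverges for some pattern on a quadratic program in two variables. So does every rule whose stepsizes stay in a fixed compact subset of $(0,\infty)$. We also treat moves after either subproblem, cutting-plane models and nonlinear multicommodity flows.

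**Key words:** convex optimization, proximal bundle methods, alternating linearization, null steps, Douglas–Rachford splitting, network flows

## 1 Introduction

We consider the problem

$$\theta_*:=\inf\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\},\tag{1.1}$$

with $\sigma,\pi:\mathbb R^m\to(-\infty,\infty]$ closed and convex, and $\theta\not\equiv\infty$. Given a prox center $\hat u^k$ and a stepsize $t_k>0$, the alternating linearization method solves

$$\check u^{k+1}:=\arg\min\ \bar\sigma_{k-1}(\cdot)+\pi(\cdot)+\tfrac1{2t_k}|\cdot-\hat u^k|^2,\tag{1.2}$$

$$u^{k+1}:=\arg\min\ \sigma(\cdot)+\bar\pi_k(\cdot)+\tfrac1{2t_k}|\cdot-\hat u^k|^2.\tag{1.3}$$

Each of the affine minorants $\bar\sigma_{k-1}\le\sigma$ and $\bar\pi_k\le\pi$ comes from the preceding subproblem. In Kiwiel's bundle version [11], a model may replace $\pi$ in (1.2). For exact function values and a fixed $\kappa\in(0,1)$, that method takes a *serious step* $\hat u^{k+1}:=u^{k+1}$ if

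$$\theta(u^{k+1})\le\theta(\hat u^k)-\kappa\,[\theta(\hat u^k)-\sigma(u^{k+1})-\bar\pi_k(u^{k+1})],\tag{1.4}$$

and a *null step* $\hat u^{k+1}:=\hat u^k$ otherwise. We call the sequence of these decisions the *pattern*. It divides the iterations into *cycles*, each ending with a serious step, except possibly for an infinite last one.

For a constant stepsize, the two extreme patterns are classical. Serious steps alone give the Douglas–Rachford method [13, 14]. Null steps alone give a Dykstra-type method [1] for computing one proximal point of $\theta$. In [11] the stepsize may depend on the pattern, and the implementation updates it by counting serious and null steps. This suggests our question: *is there a stepsize rule under which every pattern leads to a solution?*

There is. At the $j$th iteration of each cycle, take

$$t_k:=\tau\gamma_j,\qquad \gamma_0:=0,\qquad \gamma_j:=\tfrac12\Big(\gamma_{j-1}+\sqrt{\gamma_{j-1}^2+4}\,\Big),\tag{1.5}$$

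where $\tau>0$ is fixed. Thus $\gamma_1=1$, $\gamma_2$ is the golden ratio, and $\gamma_j\sim\sqrt{2j}$. The stepsize *grows* after null steps, which the updating step of [11] forbids.

Suppose that the subproblems are solved exactly and that (1.1) has a primal-dual solution. We show that, under (1.5), the points $u^k$ converge to a minimizer even if an adversary picks the pattern (Theorem 3.1). No other function of $j$ has this property. Nor does any rule, however adaptive, that keeps $t_k$ in a fixed interval $[t_{\min},t_{\max}]\subset(0,\infty)$ (Theorem 4.2).

The methods of [12, 13] may move the center after either subproblem. Our rule handles all such patterns too, except those that eventually reduce to the Peaceman–Rachford method, which can cycle (Theorem 5.2).

These results have an augmented Lagrangian interpretation. For $f$ closed proper convex and $X\ne\emptyset$ compact convex, the problem

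$$f_*:=\inf\{f(Ax):x\in X\}\tag{1.6}$$

has the dual (1.1) with $\sigma=f^*$ and $\pi(u)=\max_{x\in X}\langle -Ax,u\rangle$. Subproblems (1.2)–(1.3) amount to minimizing $f(y)+\langle\hat u^k,Ax-y\rangle+\frac{t_k}2|Ax-y|^2$ over $x\in X$ and then over $y$. A serious step is a multiplier update. Hence the alternating direction method of multipliers (ADMM) may skip any set of its multiplier updates, even all of them, if its penalty follows (1.5).

Earlier work controls the pattern instead. Descent tests are used in [11, 12, 13]. Repeating the block minimizations before a multiplier update is discussed in [2, Sect. 3.4], and error criteria for ending the repetitions are given in [5, 6]. Related primal-dual methods skip updates at random [3]. The methods of [7] drop the descent test under smoothness assumptions. Variable ADMM penalties are treated in [8] when their relative changes are summable, which need not hold for (1.5). We know of no earlier rule that covers arbitrary patterns.

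Some of our ingredients have precedents. When all steps are serious, our Lyapunov function is the classical one for ADMM [2, App. A], and our estimates have the orders known for Douglas–Rachford splitting [4]. Penalties of order $\sqrt k$ occur in the conditional gradient method of [16]. For subgradient methods, a free choice between moving and keeping the center appears in the unification of mirror descent and dual averaging [9].

Section 2 states the method and its basic inequality, and Sect. 3 derives convergence and efficiency estimates. Section 4 shows that the rule is necessary. Section 5 treats moves after either subproblem, cutting-plane models and inexact oracles. Section 6 concerns network flows. We report no numerical experiments.

## 2 The method with a free pattern

Until Sect. 5.2, subproblem (1.2) uses $\pi$ itself.

**Algorithm 2.1**

**Step 0** (*Start*). Choose $\tau>0$, $u^1$ and $p_\sigma^0\in\partial\sigma(u^1)$. Let $\bar\sigma_0:=\sigma(u^1)+\langle p^0_\sigma,\cdot-u^1\rangle$, $\hat u^1:=u^1$, $s_1:=0$, $k:=1$.

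**Step 1** (*Stepsize*). Let $t_k$ be the positive root of $t(t-s_k)=\tau^2$, and let $w_k:=t_k-s_k$.

**Step 2** (*The $\pi$-subproblem*). Solve (1.2), and let
$$p_\pi^k:=(\hat u^k-\check u^{k+1})/t_k-p_\sigma^{k-1},\qquad\bar\pi_k:=\pi(\check u^{k+1})+\langle p_\pi^k,\cdot-\check u^{k+1}\rangle.$$

**Step 3** (*The $\sigma$-subproblem*). Solve (1.3), and let
$$p_\sigma^k:=(\hat u^k-u^{k+1})/t_k-p_\pi^k,\qquad\bar\sigma_k:=\sigma(u^{k+1})+\langle p_\sigma^k,\cdot-u^{k+1}\rangle.$$

**Step 4** (*Free choice*). Either set $\hat u^{k+1}:=u^{k+1}$ and $s_{k+1}:=0$ (*serious step*), or set $\hat u^{k+1}:=\hat u^k$ and $s_{k+1}:=t_k$ (*null step*).

**Step 5** (*Loop*). Replace $k$ by $k+1$ and return to Step 1.

The constant terms of the linearizations do not affect the iterates, so no function values are required. We use the notation
$$p^k:=p_\pi^k+p_\sigma^k,\quad \bar\theta_k:=\bar\pi_k+\bar\sigma_k,\quad d_k:=\check u^{k+1}-u^{k+1},\quad e_k:=u^{k+1}-u^k.$$
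For $u\in\operatorname{dom}\theta$ and $y\in\mathbb R^m$, define the *linearization error*, the *Lagrangian gap* and the *Lyapunov function* by

$$\begin{aligned}
\alpha_k(u)&:=\theta(u)-\bar\theta_k(u),\\
G_k(u,y)&:=\pi(\check u^{k+1})+\sigma(u^{k+1})+\langle y,d_k\rangle-\theta(u),\\
\Phi_k(u,y)&:=\tfrac12|u^k-u|^2+\tfrac{\tau^2}2|p_\sigma^{k-1}-y|^2+s_k\alpha_{k-1}(u).
\end{aligned}$$

Terms multiplied by $s_1=0$ are read as zero.

**Lemma 2.2** *(1) At the $j$th iteration of a cycle, $t_k=\tau\gamma_j$, $s_k=\tau\gamma_{j-1}$ and $w_k=\tau/\gamma_j$. We have $\gamma_{j-1}/\gamma_j\ge\frac12$ for $j\ge2$, and for $j\ge1$,*
$$\gamma_j=\sum_{i=1}^j\frac1{\gamma_i},\qquad j\le\frac{3j-1}2\le\gamma_j^2\le2j-1.\tag{2.1}$$

*(2) We have $p_\pi^k\in\partial\pi(\check u^{k+1})$, $p_\sigma^k\in\partial\sigma(u^{k+1})$, $\alpha_k\ge0$, and*
$$d_k=t_k(p_\sigma^k-p_\sigma^{k-1}),\qquad t_kp^k-s_kp^{k-1}=-e_k,\tag{2.2}$$
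$$\langle d_k,e_k\rangle\ge0,\qquad |d_k|^2+|e_k|^2\le|d_k+e_k|^2.\tag{2.3}$$

*(3) For all $u\in\operatorname{dom}\theta$ and $y\in\mathbb R^m$, and for either choice at Step 4,*
$$\Phi_{k+1}(u,y)+w_kG_k(u,y)+\tfrac12|d_k+e_k|^2+\tfrac{s_k}{2t_k}|d_k|^2\le\Phi_k(u,y).\tag{2.4}$$

*Proof.* (1) Step 1 is the recursion $\gamma_j-\gamma_{j-1}=1/\gamma_j$. It gives the sum in (2.1), as well as $\gamma_{j-1}/\gamma_j=1-\gamma_j^{-2}$ and $\gamma_j^2-\gamma_{j-1}^2=2-\gamma_j^{-2}$. The bounds follow from $\gamma_1=1$ and $\gamma_j^2\ge\gamma_2^2>2$ for $j\ge2$.

(2) The inclusions are the optimality conditions of (1.2)–(1.3), and they imply $\alpha_k\ge0$. Steps 2 and 3 give the first equality in (2.2) and $\hat u^k=u^{k+1}+t_kp^k$. After either kind of step we also have $\hat u^k=u^k+s_kp^{k-1}$, which gives the second. Monotonicity of $\partial\sigma$ and (2.2) yield (2.3).

(3) Drop the index $k$ from $t,s,w,d,e$. Put $v:=\check u^{k+1}$, $z:=u^{k+1}$ and $F:=\pi(v)+\sigma(z)$. Then
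$$\bar\theta_k(u)=F+\langle p_\pi^k,u-v\rangle+\langle p_\sigma^k,u-z\rangle.$$
If $s>0$, the inequalities $\bar\pi_{k-1}(v)\le\pi(v)$ and $\bar\sigma_{k-1}(z)\le\sigma(z)$ give
$$\bar\theta_{k-1}(u)\le F+\langle p_\pi^{k-1},u-v\rangle+\langle p_\sigma^{k-1},u-z\rangle.$$
Now $u-z=(u-v)+d$, and $tp_\sigma^k-sp_\sigma^{k-1}=wp_\sigma^k+(s/t)d$ by (2.2). Therefore
$$t\bar\theta_k(u)-s\bar\theta_{k-1}(u)\ge wF-\langle e,u-v\rangle+w\langle p_\sigma^k,d\rangle+\tfrac st|d|^2.$$
Since $t-s=w$, this is equivalent to
$$t\alpha_k(u)-s\alpha_{k-1}(u)+wG_k(u,y)\le\langle e,u-v\rangle-w\langle p_\sigma^k-y,d\rangle-\tfrac st|d|^2.$$
Expand the two inner products, using $wt=\tau^2$ for the second:
$$\begin{aligned}
\langle e,u-v\rangle&=\tfrac12|u^k-u|^2-\tfrac12|z-u|^2+\tfrac12|d|^2-\tfrac12|d+e|^2,\\
w\langle p_\sigma^k-y,d\rangle&=\tfrac{\tau^2}2|p_\sigma^k-y|^2-\tfrac{\tau^2}2|p_\sigma^{k-1}-y|^2+\tfrac w{2t}|d|^2.
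\end{aligned}$$
The total coefficient of $|d|^2$ is $\frac12-\frac w{2t}-\frac st=-\frac s{2t}$. As $s_{k+1}\le t$ and $\alpha_k\ge0$, we obtain (2.4). ∎

## 3 Convergence

A *primal-dual solution* is a pair $(u^*,y^*)$ with $y^*\in\partial\sigma(u^*)$ and $-y^*\in\partial\pi(u^*)$. One exists, for instance, when $\pi$ is finite and $\theta$ has a minimizer. Given such a pair, $(\bar u,y^*)$ is a primal-dual solution for every minimizer $\bar u$, because both subgradient inequalities must be tight at $\bar u$.

The subgradient inequalities also give $G_k(u^*,y^*)\ge0$. By (2.4), $\Phi_k(u^*,y^*)$ is nonincreasing, and

$$\sum_k\big[2w_kG_k(u^*,y^*)+|d_k+e_k|^2\big]\le R^2:=|u^1-u^*|^2+\tau^2|p_\sigma^0-y^*|^2.\tag{3.1}$$

**Theorem 3.1** *Suppose that a primal-dual solution exists. For every pattern there is a primal-dual solution $(\bar u,\bar y)$ such that*
$$u^k\to\bar u,\qquad\check u^k\to\bar u,\qquad p_\sigma^k\to\bar y,\qquad p_\pi^k\to-\bar y.$$
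*If there are infinitely many serious steps, then $\hat u^k\to\bar u$. Otherwise $\bar u$ is the minimizer of $\theta$ nearest to the last center.*

*Proof.* By (2.3) and (2.4), the sequences $\{u^k\}$ and $\{p_\sigma^k\}$ are bounded, and $d_k,e_k\to0$. Convergence of $(u^k,p_\sigma^k)$ will follow once we find a primal-dual solution with $\liminf_k\Phi_k(\bar u,\bar y)=0$, since this sequence is nonincreasing. The other two limits then follow from $d_k\to0$ and $p^k\to0$.

Suppose first that $s_k=0$ infinitely often. For these $k$ we have $\hat u^k=u^k$, so
$$p_\pi^k+p_\sigma^{k-1}=-(d_k+e_k)/\tau\to0.$$
Subdifferentials have closed graphs. Hence any cluster point $(\bar u,\bar y)$ of $(u^k,p_\sigma^{k-1})$ along these indices is a primal-dual solution, and $\liminf_k\Phi_k(\bar u,\bar y)=0$. Thus $u^k\to\bar u$. It follows that $\hat u^k\to\bar u$, and $p^k=(\hat u^k-u^{k+1})/t_k\to0$ because $t_k\ge\tau$.

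Now suppose that all steps are eventually null, with center $\hat u$. By (2.1), $t_k\to\infty$ and $\sum_kt_k^{-2}=\infty$. Hence $p^k\to0$, and every cluster point of $(u^{k+1},p_\sigma^k)$ is a primal-dual solution.

Let $\bar u$ be the projection of $\hat u$ onto $\operatorname{Argmin}\theta$, and let $(\bar u,y^*)$ be a primal-dual solution. Put
$$B_k:=\tfrac12|p_\sigma^k-y^*|^2,\qquad\rho_k:=\tfrac12|u^{k+1}-\bar u|^2+t_k\alpha_k(\bar u)\ge0.$$
The definitions give
$$0\le G_k(\bar u,y^*)=-\alpha_k(\bar u)+\langle p^k,\check u^{k+1}-\bar u\rangle-\langle p_\sigma^k-y^*,d_k\rangle.$$
Multiply by $t_k$, and use $t_kp^k=\hat u-u^{k+1}$ and $\langle p_\sigma^k-y^*,d_k\rangle\ge t_k(B_k-B_{k-1})$. This yields
$$t_k^2(B_k-B_{k-1})\le-\rho_k+\langle\hat u-\bar u,u^{k+1}-\bar u\rangle+\langle\hat u-u^{k+1},d_k\rangle.$$
The last term tends to zero. The middle term has a nonpositive upper limit, because cluster points of $\{u^k\}$ are minimizers and $\bar u$ is a projection. If $\liminf_k\rho_k>0$, then $\sum_kt_k^{-2}=\infty$ would force $B_k\to-\infty$.

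So there is a subsequence along which $\rho_k\to0$ and $p_\sigma^k$ has a limit $\bar y$. The pair $(\bar u,\bar y)$ is a primal-dual solution, and $\Phi_{k+1}(\bar u,\bar y)\to0$ along this subsequence. ∎

For the efficiency estimates, let
$$W_K:=\sum_{k=1}^Kw_k,\qquad\tilde u^K:=\frac1{W_K}\sum_{k=1}^Kw_ku^{k+1}.$$
Suppose that the first $K$ iterations form cycles of lengths $n_1,\dots,n_q$, the last possibly unfinished. Then (2.1) gives
$$W_K=\tau\sum_l\gamma_{n_l}\ge\frac{\tau K}{\sqrt{\max_ln_l}}\ge\tau\sqrt K.\tag{3.2}$$

**Theorem 3.2** *Let $\pi$ be finite and $L$-Lipschitz on $\mathbb R^m$.*

*(1) For every pattern and every $u\in\operatorname{dom}\theta$,*
$$\theta(\tilde u^K)-\theta(u)\le\frac{|u^1-u|^2+\tau^2(|p_\sigma^0|+L)^2}{2W_K}.$$

*(2) If $\theta$ has a minimizer, then for every pattern, with $R$ as in (3.1),*
$$\frac1K\sum_{k=1}^K\theta(u^{k+1})-\theta_*\le\Big(\frac{R^2}{\sqrt2\,\tau}+2LR\Big)\frac1{\sqrt K}.$$

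*(3) If, in addition, Step 4 is decided by the test (1.4), then $\theta(\hat u^k)$ is nonincreasing and*
$$\theta(\hat u^{K+1})-\theta_*\le\Big(\frac{R^2}{\sqrt2\,\tau}+\frac{2LR}{1-\kappa}\Big)\frac1{\sqrt K}.$$

*Proof.* (1) Choose $-y\in\partial\pi(\tilde u^K)$, so that $|y|\le L$. Then
$$\pi(\check u^{k+1})+\langle y,d_k\rangle\ge\pi(\tilde u^K)+\langle y,\tilde u^K-u^{k+1}\rangle.$$
By convexity of $\sigma$, we get $\sum_{k\le K}w_kG_k(u,y)\ge W_K[\theta(\tilde u^K)-\theta(u)]$. The left side is at most $\Phi_1(u,y)$ by (2.4).

(2) Write $G_k:=G_k(u^*,y^*)$. Since $|y^*|\le L$, we have $\theta(u^{k+1})-\theta_*\le G_k+2L|d_k|$. For $k\le K$, (2.1) gives $w_k\ge\tau/\sqrt{2K}$. The assertion follows from the bounds
$$\sum_{k\le K}G_k\le\frac{R^2\sqrt K}{\sqrt2\,\tau},\qquad\sum_{k\le K}|d_k|\le R\sqrt K,\tag{3.3}$$
which hold by (3.1) and (2.3).

(3) The bracket in (1.4) equals $\alpha_k(\hat u^k)+t_k|p^k|^2\ge0$, so $\theta(\hat u^k)$ is nonincreasing. If (1.4) fails, then
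$$\theta(\hat u^k)<\theta(u^{k+1})+\tfrac\kappa{1-\kappa}\,[\pi(u^{k+1})-\bar\pi_k(u^{k+1})],$$
and the last bracket is at most $2L|d_k|$. After either kind of step, therefore,
$$\theta(\hat u^{k+1})-\theta_*\le G_k+2L|d_k|/(1-\kappa).$$
Average over $k\le K$ and apply (3.3). ∎

**Remark 3.3** By (3.2), the bound in (1) is $O(1/K)$ when the cycle lengths are bounded. Part (3) gives a monotone method that needs $O(\varepsilon^{-2})$ iterations for any fixed $\tau$. The classical estimate for proximal bundle methods with bounded stepsizes is $O(\varepsilon^{-3})$ [10], although it does not require exact models.

The order in (2) cannot be improved uniformly over patterns. Take $m=1$, $\sigma=0$, $u^1=R$, only null steps, and $\pi=\lambda|\cdot|$ with $\lambda=R/(2\tau\gamma_K)$. For $k\le K$ we get $u^{k+1}=R-\lambda\tau\gamma_k\ge R/2$. Thus $\theta(u^{k+1})-\theta_*\ge R^2/(4\tau\sqrt{2K})$.

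## 4 Necessity of the stepsize rule

We now allow other stepsizes at Step 1. For $\eta>0$, consider on $\mathbb R^2$ the functions

$$\sigma:=\text{the indicator of }\{u:u_2=0\},\qquad\pi(u):=\tfrac12(u_1-u_2/\eta)^2.\tag{4.1}$$

Here $\theta(u)=\frac12u_1^2$ on its domain, and $(0,0)$ is a primal-dual solution. We start from $u^1=(1,0)$ and $p_\sigma^0=0$. If $\hat u^k=(\xi,0)$, $p_\sigma^{k-1}=(0,\beta)$ and $t_k=t$, then solving (1.2)–(1.3) gives

$$p_\sigma^k=(0,\beta'),\qquad u^{k+1}=(\xi-\eta t\beta',0),\qquad\beta':=\frac{t\beta+\eta\xi}{t+(1+t)\eta^2}.\tag{4.2}$$

For a cycle, let $T$ be its last stepsize and $S$ the sum of the reciprocals of its stepsizes. For small $\eta$, the cycle nearly preserves $\xi^2+(T/S)\beta^2$. Switching between two different ratios $T/S$ therefore produces parametric resonance.

**Lemma 4.1** *Fix positive integers $n_+\ne n_-$, numbers $\rho,c>0$, and $0<t_{\min}\le t_{\max}<\infty$. Suppose that, on all runs whose cycles have lengths in $\{n_+,n_-\}$, a rule keeps $t_k\in[t_{\min},t_{\max}]$ and satisfies*
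$$T-\rho^2S\ge c\ \text{ on cycles of length }n_+,\qquad T-\rho^2S\le-c\ \text{ on cycles of length }n_-.$$
*Then, for all small $\eta$, there is such a run on (4.1) with $\limsup_k|\hat u^k|=\infty$.*

*Proof.* At the start of each cycle, choose length $n_+$ if $\xi\beta<0$, and length $n_-$ otherwise. By (4.2), the cycle maps $(\xi,\beta)$ to
$$(\xi-\eta T\beta,\ \beta+\eta S\xi)+O(\eta^2)\,|(\xi,\beta)|.$$
Here and below, constants depend only on the numbers fixed in the lemma.

Write $(\xi,\rho\beta)=r(\cos\varphi,\sin\varphi)$, with $r=1$ and $\varphi=0$ initially. The increments over one cycle are
$$\begin{aligned}
\Delta\varphi&=\eta\big[(T/\rho)\sin^2\varphi+\rho S\cos^2\varphi\big]+O(\eta^2),\\
\Delta\ln r&=-\tfrac\eta{2\rho}(T-\rho^2S)\sin2\varphi+O(\eta^2).
\end{aligned}$$
For small $\eta$, we thus have $c_1\eta\le\Delta\varphi\le c_2\eta$ with $c_1,c_2>0$. Our choice of lengths gives $\Delta\ln r\ge\frac{c\eta}{2\rho}|\sin2\varphi|-O(\eta^2)$. Moreover,
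$$|\sin2\varphi|\,\Delta\varphi\ge\int_\varphi^{\varphi+\Delta\varphi}|\sin2\psi|\,d\psi-(\Delta\varphi)^2.$$
Summing over cycles, we find $c_3,c_4>0$ such that, at the end of every cycle,
$$\ln r\ge c_3\int_0^\varphi|\sin2\psi|\,d\psi-c_4\eta\varphi.$$
The integral grows linearly in $\varphi$, and $\varphi\to\infty$. Hence $r\to\infty$ for small $\eta$. Since $\varphi$ advances in small increments, $\xi\ge r/2$ infinitely often. ∎

A *counter rule* uses a prescribed stepsize $T_j>0$ at the $j$th iteration of every cycle.

**Theorem 4.2** *(1) A counter rule makes $\{u^k\}$ converge to a minimizer for every pattern, every start and every problem (1.1) with a primal-dual solution if and only if $T_j=T_1\gamma_j$ for all $j$. Any other counter rule produces unbounded centers on some instance of (4.1), for a pattern with only two cycle lengths.*

*(2) Let a rule keep $t_k\in[t_{\min},t_{\max}]$, where $0<t_{\min}\le t_{\max}<\sqrt n\,t_{\min}$ for an integer $n$. The rule may inspect the problem, the iterates and the length of the current cycle in advance. It still produces unbounded centers on some instance of (4.1), for a pattern with cycle lengths $1$ and $n$.*

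*Proof.* (1) Sufficiency is Theorem 3.1. Otherwise, let $n\ge2$ be the first index with $T_n\ne T_1\gamma_n$. By (2.1), a cycle of length $n$ has $S=\gamma_{n-1}/T_1+1/T_n$. The equation $T_n=T_1^2S$ has the unique positive solution $T_n=T_1\gamma_n$. So $T/S\ne T_1^2$ on these cycles, whereas $T/S=T_1^2$ on cycles of length 1. Apply Lemma 4.1 with $\rho^2$ strictly between the two ratios. Every center is a trial point, so $\{u^k\}$ is unbounded too.

(2) Choose $t_{\max}^2/n<\rho^2<t_{\min}^2$. On cycles of length 1 we have $T-\rho^2S\ge t_{\min}-\rho^2/t_{\min}>0$. On cycles of length $n$ we have $T-\rho^2S\le t_{\max}-\rho^2n/t_{\max}<0$. Lemma 4.1 applies. ∎

In particular, a constant stepsize can fail even when no two null steps are consecutive. To tolerate all cycles of length at most $n$, a rule needs $t_{\max}/t_{\min}\ge\sqrt n$. Rule (1.5) uses the ratio $\gamma_n<\sqrt{2n}$.

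## 5 Modifications

### 5.1 Moving the center after either subproblem

Let the $\pi$- and $\sigma$-subproblems alternate as before, but allow a cycle to end after either of them. The solution just found becomes the new center. The $(2j-1)$st and $2j$th subproblems of each cycle use the stepsize $\tau\gamma_j$. Each cycle is then an initial part of Algorithm 2.1, possibly with $\sigma$ and $\pi$ exchanged.

Cycles with an odd number of subproblems need a further estimate.

**Lemma 5.1** *Let $(u^*,y^*)$ be a primal-dual solution, and let the first $n-1$ steps of Algorithm 2.1 be null. Then*
$$|\check u^{n+1}-u^*|^2+\tau^2|p_\pi^n+y^*|^2\le R^2-c_n|\check u^2-u^1|^2,$$
*where $c_1=0$ and $c_n=1/28$ for $n\ge2$.*

*Proof.* Translate the variables, replace $\sigma$ and $\pi$ by $\sigma-\langle y^*,\cdot\rangle$ and $\pi+\langle y^*,\cdot\rangle$, add constants, and multiply both functions by $\tau$. We may thus assume that $u^*=y^*=0$, that $\tau=1$, and that $\sigma$ and $\pi$ are nonnegative and vanish at 0. We evaluate $\alpha_j$, $G_j$ and $\Phi_j$ at the origin.

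Write $t,s,w$ for $t_n,s_n,w_n$, so that $w=1/t$. Put
$$v:=\check u^{n+1},\qquad b:=p_\sigma^{n-1},\qquad h:=v-u^n.$$
From $u^1=v+t(p_\pi^n+b)=u^n+s(p_\pi^{n-1}+b)$ we get $tp_\pi^n-sp_\pi^{n-1}=-h-wb$. As in the proof of Lemma 2.2(3),
$$t\bar\pi_n(0)-s\bar\pi_{n-1}(0)\ge w\pi(v)+\langle h+wb,v\rangle\ge\langle h+wb,v\rangle.$$
Also $w\bar\sigma_{n-1}(0)\ge-w\langle b,u^n\rangle$. Adding these inequalities and using $\bar\pi_n(0)+\bar\sigma_{n-1}(0)\le0$ gives $s\alpha_{n-1}\ge\langle h,v\rangle+w\langle b,h\rangle$. Equivalently,
$$|v|^2\le|u^n|^2+2s\alpha_{n-1}-|h|^2-2w\langle b,h\rangle.$$
Since $p_\pi^n=-b-w(v-u^1)$, it follows that
$$|v|^2+|p_\pi^n|^2\le2\Phi_n-|h|^2+2w\langle b,u^n-u^1\rangle+w^2|v-u^1|^2.\tag{5.1}$$
For $n=1$ the right side is $R^2$. From now on let $n\ge2$.

Summation by parts and (2.2) give
$$\langle b,u^n-u^1\rangle=\sum_{j<n}\big[\langle p_\sigma^{j-1},e_j\rangle+w_j\langle d_j,u^{j+1}-u^1\rangle\big].$$
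For $j<n$ we have $w\le w_j$ and $\langle p_\sigma^{j-1},e_j\rangle\le\sigma(u^{j+1})\le G_j$, with $G_j\ge0$. Hence $w\langle p_\sigma^{j-1},e_j\rangle\le w_jG_j$. Bounding $\Phi_n$ in (5.1) by (2.4), we obtain $|v|^2+|p_\pi^n|^2\le R^2-Q$, where
$$Q:=|h|^2-w^2|v-u^1|^2+\sum_{j<n}Q_j,$$
$$Q_j:=|d_j+e_j|^2+\tfrac{s_j}{t_j}|d_j|^2-2ww_j\langle d_j,\,e_j+u^j-u^1\rangle.$$

Let $E:=|h|^2+\sum_{j<n}|e_j|^2$. Then $|v-u^1|^2\le nE$ and $|u^j-u^1|^2\le(j-1)E$. Since $\langle d_j,e_j\rangle\ge0$ and $ww_j\le1$, we have $Q_1\ge|e_1|^2+|d_1|^2$. For $2\le j<n$, Lemma 2.2(1) gives $s_j/t_j\ge\frac12$ and $w_j^2(j-1)\le\frac23$, so
$$Q_j\ge|e_j|^2+\tfrac32|d_j|^2-2w|d_j|\sqrt{2E/3}\ge|e_j|^2-\tfrac49w^2E.$$
Finally, $w^2\le2/(3n-1)$ by (2.1). Therefore
$$Q\ge|d_1|^2+\Big[1-\frac{26n-16}{27n-9}\Big]E\ge|d_1|^2+\frac{|e_1|^2}{27}\ge\frac{|d_1+e_1|^2}{28}.$$
As $d_1+e_1=\check u^2-u^1$, the proof is complete. ∎

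With each subproblem we associate a pair $(z,y)$. Here $z$ is its solution, and $y$ is $p_\sigma$ for a $\sigma$-subproblem and $-p_\pi$ for a $\pi$-subproblem.

**Theorem 5.2** *Suppose that a primal-dual solution exists. For every pattern of the present scheme, the pairs $(z,y)$ are bounded. They converge to a primal-dual solution whenever infinitely many subproblems are followed by a null step.*

*Proof.* For a primal-dual solution $(u^*,y^*)$, let $V:=|z-u^*|^2+\tau^2|y-y^*|^2$. Exchanging $\sigma$ and $\pi$ changes the signs of $y$ and $y^*$ and preserves $V$.

Let $V_l$ be the value of $V$ at the start of cycle $l$. Let $\delta_l$ be the distance from the center of that cycle to its first subproblem solution. By (2.4) and Lemma 5.1, $V\le V_l$ throughout the cycle, and $V\le V_l-\delta_l^2/28$ from its second subproblem on. This proves boundedness.

If some cycle is infinite, apply Theorem 3.1. Otherwise, by hypothesis, infinitely many cycles contain at least two subproblems, and $\delta_l\to0$ along them. Infinitely many of these start with the same function. As in the first case of Theorem 3.1, their starting pairs have a cluster point that is a primal-dual solution. For this solution, $V_l\to0$ by monotonicity, and hence $V\to0$. ∎

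The remaining patterns must be excluded. If $\sigma=0$, $\pi$ is the indicator of $\{0\}$, and the center moves after every subproblem, then the solutions are $0,-u^1,0,u^1,\dots$.

### 5.2 Cutting-plane models and inexact oracles

We return to moves after Step 3 only and adopt the oracle of [11]. Let $\pi$ be finite on $C:=\operatorname{dom}\sigma$. At $u^k$ the oracle supplies an affine function $\pi_k\le\pi$ with $\pi_k(u^k)\ge\pi(u^k)-\varepsilon_\pi$, where $\varepsilon_\pi\ge0$ is fixed. In Step 2, replace $\pi$ by a finite convex model $\check\pi_k$ satisfying

$$\max\{\bar\pi_{k-1},\pi_k\}\le\check\pi_k\le\pi,\qquad\bar\pi_0:=\pi_1.\tag{5.2}$$

The proof of (2.4) remains valid with $\check\pi_k(\check u^{k+1})$ in place of $\pi(\check u^{k+1})$ in $G_k$. It also remains valid if $\tau$ is decreased at serious steps, since this only decreases $\Phi_{k+1}$. Neither result below uses a descent test or the noise attenuation of [11].

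**Proposition 5.3** *Let $\pi$ be $L$-Lipschitz on $C$, and let $|\nabla\pi_k|\le L$ for all $k$. Use $\tau=\tau_0/\sqrt l$ in cycle $l$, with $\tau_0>0$. Then $\limsup_K\theta(\tilde u^K)\le\theta_*+\varepsilon_\pi$ for every pattern and all models satisfying (5.2).*

*Proof.* Put $\delta:=|d_k+e_k|$, so that $|e_k|\le\delta$. By (5.2),
$$\check\pi_k(\check u^{k+1})\ge\pi(u^k)-\varepsilon_\pi-L\delta\ge\pi(u^{k+1})-\varepsilon_\pi-2L\delta.$$
For $u\in C$, (2.4) with $y=0$ now gives
$$w_k[\theta(u^{k+1})-\theta(u)-\varepsilon_\pi]\le\Phi_k(u,0)-\Phi_{k+1}(u,0)+2L^2w_k^2.$$
At iteration $j$ of cycle $l$ we have $w_k=\tau_0/(\sqrt l\,\gamma_j)$. Hence $w_k\to0$ and $W_K\to\infty$ for every pattern. Sum over $k\le K$, divide by $W_K$, and use the convexity of $\theta$. ∎

If the oracle has finitely many answers and all of them are kept, then $\tau$ may stay fixed and the iterates themselves converge.

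**Theorem 5.4** *Let $\theta$ have bounded level sets, let the $\pi_k$ belong to a finite set, and take $\check\pi_k:=\max_{i\le k}\pi_i$ and a fixed $\tau$. For every pattern, $\check\pi_k$ is eventually equal to a fixed function $\check\pi$, and Theorem 3.1 applies to $\check\theta:=\sigma+\check\pi$. The limit $\bar u$ satisfies*
$$\theta(\bar u)-\varepsilon_\pi\le\check\theta(\bar u)=\lim_k\check\theta(u^k)\le\theta_*.\tag{5.3}$$

*Proof.* The models increase and take finitely many values, so $\check\pi_k=\check\pi$ for all $k\ge k_0$. The function $\check\pi$ is Lipschitz, say with constant $L$, and
$$\check\theta\le\theta,\qquad\theta(u^k)\le\check\theta(u^k)+\varepsilon_\pi\quad\text{for all }k.\tag{5.4}$$
For $k>k_0$, Lemma 2.2 holds for $\check\theta$. We first show that $\check\theta$ has a minimizer.

Form the averages $\tilde u^K$ over $k_0<k\le K$. The proof of Theorem 3.2(1), with $\Phi_{k_0+1}$ in place of $\Phi_1$, shows that $\check\theta(\tilde u^K)\to\inf\check\theta$. Next, fix $u\in C$. From (2.3), (2.4) with $y=0$, and $w_k\le\tau$, we get
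$$\begin{aligned}
w_k[\check\theta(u^{k+1})-\check\theta(u)]&\le\Phi_k-\Phi_{k+1}+w_kL|d_k|-\tfrac12|d_k|^2\\
&\le\Phi_k-\Phi_{k+1}+\tfrac12\tau L^2w_k.
\end{aligned}$$
By (5.4) and convexity, $\theta(\tilde u^K)$ is bounded above. So $\{\tilde u^K\}$ has a cluster point, and this point minimizes the closed function $\check\theta$.

Since $\check\pi$ is finite, $\check\theta$ has a primal-dual solution. The proof of Theorem 3.1 uses Lemma 2.2 only for large $k$, so it applies. Closedness of $\sigma$ and the bound $\sigma(u^k)\le\sigma(\bar u)+\langle p_\sigma^{k-1},u^k-\bar u\rangle$ give $\sigma(u^k)\to\sigma(\bar u)$. Now (5.3) follows from (5.4) and the closedness of $\theta$. ∎

## 6 Application to multicommodity network flows

In the nonlinear multicommodity flow problem, $X$ in (1.6) is a product of flow polytopes, $Ax$ is the total flow, and $f$ is the sum of the arc costs. A shortest path oracle returns $\pi_k=\langle-Ax^k,\cdot\rangle$, where $x^k\in X$ sends each commodity along a simple path. It therefore has finitely many answers. The linearly extrapolated Kleinrock and BPR costs of [11, Sect. 6.3] have open effective domains.

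The multipliers of subproblem (1.2) define a convex combination $\hat x^k\in X$ of the oracle's answers with $p_\pi^k=-A\hat x^k$.

**Corollary 6.1** *Let (1.6) be feasible, with $\operatorname{dom}f$ open. Let the oracle choose $x^k$ from a finite subset of $X$, keep all cuts, and fix $\tau$. Then, for every pattern, the whole sequence $\{A\hat x^k\}$ converges and*
$$\lim_kf(A\hat x^k)\le f_*+\varepsilon_\pi.$$
*If $\varepsilon_\pi=0$, the limit of $A\hat x^k$ is an optimal total flow, and $f(A\hat x^k)+\theta(u^k)\to0$.*

*Proof.* Choose $x\in X$ with $Ax\in\operatorname{dom}f$. Since $Ax$ is an interior point, $f^*-\langle Ax,\cdot\rangle$ has bounded level sets [15, Cor. 14.2.2]. This function minorizes $\theta$, so Theorem 5.4 applies. It gives $A\hat x^k\to\bar y$, with $\bar y\in\partial f^*(\bar u)$ and $-\bar y\in\partial\check\pi(\bar u)$.

The model $\check\pi$ is positively homogeneous, so $\check\pi(\bar u)=-\langle\bar y,\bar u\rangle$. By Fenchel's equality, (5.3) and weak duality,
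$$f(\bar y)=-\check\theta(\bar u)\le-\theta_*+\varepsilon_\pi\le f_*+\varepsilon_\pi.$$
The function $f$ is continuous on its open domain, so $f(A\hat x^k)\to f(\bar y)$. Also $\bar y\in AX$, because $X$ is compact. If $\varepsilon_\pi=0$, then $\bar y$ is optimal, and (5.3)–(5.4) give $\theta(u^k)\to\check\theta(\bar u)=-f(\bar y)$. ∎

The corresponding results in [11, Props. 6.1–6.2] use the descent test and give convergence along a subsequence. Unlike Corollary 6.1, they allow cuts to be discarded.

## References

[1] H. H. Bauschke, P. L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pac. J. Optim.* 4 (2008), 383–391.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3 (2011), 1–122.

[3] L. Condat, P. Richtárik. RandProx: primal-dual optimization algorithms with randomized proximal updates. *ICLR*, 2023.

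[4] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115–163.

[5] J. Eckstein, W. Yao. Approximate ADMM algorithms derived from Lagrangian splitting. *Comput. Optim. Appl.* 68 (2017), 363–405.

[6] J. Eckstein, C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809, 2025.

[7] D. Goldfarb, S. Ma, K. Scheinberg. Fast alternating linearization methods for minimizing the sum of two convex functions. *Math. Program.* 141 (2013), 349–382.

[8] B. S. He, H. Yang, S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* 106 (2000), 337–356.

[9] A. Juditsky, J. Kwon, É. Moulines. Unifying mirror descent and dual averaging. *Math. Program.* 199 (2023), 793–830.

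[10] K. C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.* 104 (2000), 589–603.

[11] K. C. Kiwiel. An alternating linearization bundle method for convex optimization and nonlinear multicommodity flow problems. INRIA research report; journal version in *Math. Program.* 130 (2011), 59–84. Numbered items refer to the report.

[12] K. C. Kiwiel, C. H. Rosa, A. Ruszczyński. Proximal decomposition via alternating linearization. *SIAM J. Optim.* 9 (1999), 668–689.

[13] X. Lin, M. Pham, A. Ruszczyński. Alternating linearization for structured regularization problems. *J. Mach. Learn. Res.* 15 (2014); arXiv:1201.0306.

[14] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16 (1979), 964–979.

[15] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[16] A. Yurtsever, O. Fercoq, V. Cevher. A conditional-gradient-based augmented Lagrangian framework. *ICML*, 2019.
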